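# Equilibrium in Polynomial Time When Every First Price Bidder Learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for stochastic first-price bidding assume that the highest competing bid has a fixed distribution. This can no longer be taken for granted once the competitors learn too. We prove that learning restores it in polynomial time. Suppose that bids lie on a grid and that every bidder approximately best-responds to the record of past competing bids, counting ties as losses. The market then approaches the symmetric Bayes–Nash equilibrium, down to the resolution of the grid up to logarithmic factors. The number of rounds is polynomial, with absolute exponents, for any number of bidders, any initial belief and any value distribution with bounded density. The result covers fictitious play and exponential weights, run on sampled data. It extends to a large pool of bidders who see only their own auctions and learn their values only by winning. After a small random perturbation of the value estimates, no assumption on the values remains.

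## 1 Introduction

A bidder in repeated first-price auctions must learn how much her competitors bid. Achddou, Cappé and Garivier (2021) show that a simple rule does this well. Their algorithm UCBid1+ best-responds to the empirical distribution of the highest competing bid, using an optimistic estimate of the bidder's own value. Their analysis takes the competition to be stationary, on two grounds: the pool of bidders is large, and most of them rarely revise their bids.

The second ground disappears if the algorithm is widely adopted. Does a stationary distribution then exist, which one is it, and how long does the market take to reach it? We show that a large pool alone suffices. The distribution is that of the textbook equilibrium, and the time is polynomial.

**Model.** Bids lie on the grid $b_k=k\epsilon$, $0\le k\le K$, where $\epsilon=1/K$. Each auction has $n\ge2$ participants. From the standpoint of one of them, $Y_t\in[0,1]$ is the highest competing value in round $t$, and $M_t$ is the highest competing bid.

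Given the past, $Y_t$ has a fixed CDF $H$. For independent values with CDF $\Phi$, this is $H=\Phi^{n-1}$. The conditional CDF $F_t$ of $M_t$ changes as the competitors learn. Nobody knows $H$.

When scoring a bid against past auctions, a learner counts a tie as a loss. UCBid1+ does this, since its empirical CDF counts the events $M_s<b$. The convention concerns only the learner's bookkeeping, and the seller may still break ties at random.

**Related Works.** Feng et al. (2021) prove convergence of mean-based learners for two bidders with uniform values, after a phase of uniform exploration. Ahunbay and Bichler (2025) treat the time average of deterministic symmetric no-regret play when the value CDF is strongly concave. They also show that, without concavity, the no-regret property does not exclude low prices. Deng et al. (2022) study a fixed set of bidders with fixed values.

Bichler et al. (2023) show that the standard monotonicity conditions for convergence fail in this game. Bichler, Hierhager and Höhener (2026) nevertheless prove global convergence of a deterministic gradient dynamic on a common bid function.

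The closest work is that of Heymann (2026), who studies how the tie rule governs the convergence of symmetric fictitious play with finitely many values and bids. We claim novelty neither for the importance of ties nor for qualitative convergence in that finite model. Instability in the related games of price dispersion goes back to Hopkins and Seymour (2002).

Convergence alone says little about time. Fictitious play can be exponentially slow even in zero-sum games, under adversarial tie-breaking (Daskalakis and Pan, 2014). We know of no earlier polynomial bound for fictitious play or mean-based learning in first-price auctions with general value distributions.

**Contributions.** Section 2 proves a ceiling on the bidders' surplus that holds for every $H$. Section 3 contains the main result, Theorem 4, which gives two-sided convergence in polynomial time under arbitrary small errors in the responses. Section 4 applies it to a market of UCBid1+ learners. All proofs are in the appendix.

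The exponent in Theorem 4 is very large and has not been optimized. The results require a shared record or a large pool, and do not cover a few fixed rivals who keep separate records.

## 2 Properties of First-Price Markets

For $v\ge0$ and $p\in[0,1]$, set
$$G(v)=\int_0^vH(u)\,du,\qquad C(p)=\int_0^pH^{-1}(r)\,dr .$$
These functions are convex conjugates. We have $G(v)+C(p)\ge vp$, with equality when $H(v^-)\le p\le H(v)$.

In the symmetric equilibrium, the highest competing bid has the CDF $F^*$ with quantile function $Q^*(p)=C(p)/p$. A bidder of value $v$ earns $G(v)$, as she would in a second-price auction. When $H$ is continuous and $H(v)>0$, she bids $\beta^*(v)=v-G(v)/H(v)$.

We describe play by
$$P_t(k)=F_t(b_k^-),\qquad N_t=\sum_{s\le t}P_s,\qquad U_t(v,k)=(v-b_k)N_t(k),\qquad A_t(v)=\max_kU_t(v,k).$$
Thus $A_t(v)/t$ is the best average utility available to the value $v$ over the first $t$ rounds. We identify a bid with its index.

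**Definition.** Let $\Delta\ge1$. The bid $k$ is *$\Delta$-optimal* for $v$ at time $t$ if $U_t(v,k)\ge A_t(v)-\Delta$. It is *admissible* if, in addition, $b_k<v+\epsilon$. A sequence $F_1,\dots,F_T$ is a *$\Delta$-path* if each $F_t$ can be coupled with $H$ so that the bid is almost surely admissible for the value at time $t$.

This is a deterministic property of a sequence of distributions. The next two lemmas allow different bidders to make different errors, and to make occasional large ones.

**Lemma 1.** Let $i\le j$.

1. The difference $U_t(v,j)-U_t(v,i)$ is nondecreasing in $v$.
2. If $j$ is $\Delta$-optimal for $y$ and $i$ is $\Delta$-optimal for $y'\ge y$, then $j$ is $2\Delta$-optimal for every value in $[y,y']$.

**Lemma 2.** Suppose that admissibility with tolerance $\Delta$ fails with probability at most $\pi_t$ in round $t$, and let $\Pi=\sum_t\pi_t$. Then there is a $(\Delta+2\Pi)$-path whose $t$-th term is within $\pi_t$ of $F_t$ in total variation.

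Our first theorem says that learners cannot settle at low prices.

**Theorem 3.** For every $H$, every $\Delta$-path, every $t\le T$ and every $v\ge0$,
$$\sqrt{A_t(v)}\le\sqrt{tG(v)}+\sqrt{K\Delta}.$$

Classical symmetric fictitious play, without overbidding and with a prior of weight $t_0$, generates a $(1+t_0)$-path. Its surplus therefore exceeds the equilibrium surplus by at most $O(\sqrt{K(1+t_0)/t})$.

The dependence on $K$ is necessary. Suppose that all values equal $1$, that $K$ is even, and that fictitious play starts at the bid $0$ with no prior. Bids then rise by one step per round. This gives $A_{K/2}(1)=K/4$, although $G(1)=0$.

## 3 Shared Bid History

Write $L=1+\log K$. Fix an accuracy $\eta$ and a number $\xi$ with
$$\frac{200L^2}{K}\le\eta\le\frac12,\qquad \xi=\frac{\eta^{405}}{K}.$$

**Assumption 1.** The number $\sigma\in(0,1]$ satisfies $H(v+\sigma)-H(v)\le\xi$ for all $v\ge0$.

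Every continuous $H$ admits such a $\sigma$, and an atom at zero is allowed. If $H$ has a density bounded by $\Lambda$, one may take $\sigma=\xi/\Lambda$. The density may vanish or oscillate arbitrarily.

**Theorem 4.** Under Assumption 1, every $\Delta$-path of length $T\ge K^6\Delta/(\sigma\xi)$ satisfies
$$-4\eta\le \frac{A_T(v)}{T}-G(v)\le\eta\qquad\text{for all }v\in[0,1], \tag{1}$$
$$\frac1T\sum_{t=1}^T\int_0^1|F_t(b)-F^*(b)|\,db\le8\eta\log\frac2\eta. \tag{2}$$

For a density bounded by $\Lambda$, it suffices that $T\ge\Lambda K^8\eta^{-810}\Delta$. The absolute value in (2) is inside the time average. So most individual rounds are close to equilibrium, and large cycles around it are excluded.

The proof is guided by a formal equation, which is not itself used. The first-order condition of Achddou et al. associates the value $b+F/f$ with the bid $b$. This suggests $\partial_tN=H(b+N/\partial_bN)$. Theorem 3 is a comparison principle for that equation, in the manner of Crandall and Lions (1984).

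The reverse comparison argument breaks down, because best responses can jump over many bids. We replace it by three steps, each stated for a $\Delta$-path. The first recovers the equilibrium surplus up to a constant factor.

**Lemma 5.** If $v\le1$, $G(v)\ge200L^2/K$ and $K^3L\Delta\le t\le T$, then $A_t(v)\ge tG(v)/20$.

Let $t_1=\lceil K^6\Delta/\sigma\rceil$. Let $k_0$ be the least $k$ with $G(b_k)\ge\eta$, or $K+1$ if there is none. The second step shows that all bidders eventually shade their bids by a definite amount.

**Lemma 6.** There are integers $J_k\in[4,K]$, for $k_0\le k\le K$, such that
$$\sum_{k_0\le k<K}\frac1{J_k-1}\le400\log\frac1\eta,$$
and such that, at times $t\ge t_1$, no value at most $w_k:=b_k+J_k\epsilon$ has an admissible bid $j\ge k$.

The third step concerns the total shortfall of the winning probability below a level $q$:
$$S_k(q)=\sum_{t_1<t\le T}\big(q-P_t(k)\big)_+ .$$
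This use of the positive part follows the entropies of Kružkov (1970).

**Lemma 7.** Assume the hypotheses of Theorem 4. Let $k_0\le k<K$, $v>w_k$ and $H(v^-)\le q'\le H(v)$. Define $q$ by $(v-b_k)q=(v-b_{k+1})q'$. Then
$$\frac q{q'}\,S_{k+1}(q')\le\Big(1+\frac1{J_k-1}\Big)S_k(q)+2t_1+\xi T .$$

Losing a constant factor at each bid would give a bound exponential in $K$. By Lemma 6, the factors in Lemma 7 have a polynomial product.

Theorem 4 also controls the bids of the last round.

**Corollary 8.** In Theorem 4, suppose that $H$ has a density bounded by $\Lambda$. If $v\le 1$, $H(v)>0$ and $b$ is admissible for $v$ at time $T$, then $H(v)\,|b-\beta^*(v)|\le9\sqrt{\Lambda\eta}$.

Now let $n$ bidders with fresh independent values meet in each round. The platform publishes the highest bid $M_t$ faced by one designated participant. Write $\hat N_t(k)=\#\{s\le t:M_s<b_k\}$.

Call a rule *$\gamma_t$-mean-based* if, given the past and the value $v$, its bid has two properties with probability at least $1-\gamma_t$. It is at most $v$, and it maximizes $(v-b_k)\hat N_{t-1}(k)$ to within $\gamma_tt$. Apart from the ban on overbidding and a factor $K+1$ in $\gamma_t$, this is the notion of Braverman et al. (2018). Different bidders may use different rules.

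**Corollary 9.** Suppose that all rules are $\gamma_t$-mean-based and that Assumption 1 holds. For $\alpha\in(0,1)$, set
$$\Delta=4+4\sqrt{T\log(2K/\alpha)}+2\max_{t\le T}t\gamma_t+2n\sum_{t\le T}\gamma_t .$$
If $T\ge K^6\Delta/(\sigma\xi)$, then with probability at least $1-\alpha$, (1) and (2) hold with an additional error $\eta$.

Best response to the sampled record has $\gamma_t=0$. Exponential weights on the bids up to $v$, with learning rate $t^{-1/2}$, has $\gamma_t=O(\log(Kt)/\sqrt t)$. For both, the required $T$ is polynomial in $n,K,\Lambda,1/\eta$ and $\log(1/\alpha)$.

## 4 Private Histories and Unknown Values

Consider a pool of $m$ bidders. Bidder $i$ has i.i.d. rewards in $[0,1]$ with unknown mean $v_i$. In each round, $n$ distinct bidders are drawn uniformly. Ties are broken by a priority order on the pool, fixed or random, that is independent of this draw. Each participant observes her highest competing bid. Only the winner observes a reward.

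**Algorithm 1 (UCBid1+ on a grid, with parameters $\gamma\ge3$ and $\theta\in[0,1]$).** In round $t$, a bidder with $W$ past wins and average observed reward $\hat V$ proceeds as follows.

1. She sets $\tilde v=\min\{1,\hat V+\sqrt{\gamma\log t/(2W)}\}$, with $\tilde v=1$ if $W=0$.
2. She draws $Z$ uniformly in $[0,1]$ and sets $u=(\tilde v-\theta Z)_+$.
3. She submits any $b_k\le u$ that maximizes $(u-b_k)$ times the number of her own past auctions with highest competing bid below $b_k$.

For $\theta=0$, this is the rule of Achddou et al., with the index and the bid capped and the bonus read from the market clock.

Let $H$ be the law of the largest of the numbers $(v_i-\theta Z_i)_+$ among $n-1$ distinct random bidders. Let $F_t$ be the conditional law of their largest bid.

**Theorem 10.** Suppose that all bidders use Algorithm 1 and that Assumption 1 holds. Put $\delta=\sigma\xi/(22K^6)$. If
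$$m\ge n/\delta,\qquad T\ge2,\qquad T\ge9\gamma m\,\delta^{-5}\log T,$$
then with probability at least $1-\delta$, (1) and (2) hold with an additional error $\eta$.

For $\theta=0$, Assumption 1 holds whenever no interval of length $\sigma$ contains more than a fraction $\xi/n$ of the values.

For $\theta=\eta$, it holds with $\sigma=\xi\eta/n$ for **every** pool of values. The perturbation moves $G$ and $Q^*$ by at most $\eta$, so the market approaches the equilibrium of the unperturbed values. The number of auctions needed per bidder is polynomial in $n,K,1/\eta$ and logarithmic in $m$.

# Supplementary Material

**Outline.** Appendices A, B and C prove the results of Sections 2, 3 and 4 respectively.

**Notation and elementary facts.** We omit the time index when it is fixed. We use the following facts freely.

- $G$ is convex and 1-Lipschitz, $G(0)=0$, and $G\le H$ on $[0,1]$.
- Since $N_t(0)=0$, the maximum $A_t(v)$ is nonnegative and is attained at a bid at most $v$. It is nondecreasing in $t$ and $v$.
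- On a $\Delta$-path, the condition $b_k<v+\epsilon$ gives
$$P_t(k)\ge H(b_{k-1})\qquad(1\le k\le K). \tag{3}$$
- If a maximum of affine functions of $N_t$ is attained by one of them at time $t$, its increase from $t-1$ to $t$ is at most the increase of that function.

## A Properties of First-Price Markets

**Proof of Lemma 1.** The difference has slope $N(j)-N(i)\ge0$, which proves part 1. It follows that
$$U(y',j)-U(y',i)\ge U(y,j)-U(y,i)\ge-\Delta .$$
So $j$ is $2\Delta$-optimal at both $y$ and $y'$. Part 2 follows because $A-U(\cdot,j)$ is convex. ∎

**Proof of Lemma 2.** Whenever admissibility fails, replace the bid by an exact maximizer of $U_t(Y_t,\cdot)$ that is at most $Y_t$. Each $N_t(k)$ changes by at most $\Pi$. So does each $U_t(v,k)$ with $v\in[0,1]$. ∎

**Proof of Theorem 3.** Fix $g>0$ and $\kappa>\Delta/g$. Define
$$\bar W_k=\inf_{u>b_k}\frac{G(u)+g}{u-b_k}\in(0,1],\qquad r_t(k)=\frac{N_t(k)}{\bar W_k},\qquad \Psi_t=\max_k\{r_t(k)-\kappa k\}.$$
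Let $k$ attain $\Psi_t$. We claim that $P_t(k)\le\bar W_k$.

This is clear if $\bar W_k=1$. Otherwise the infimum is attained at some $u$. The line $x\mapsto\bar W_k(x-b_k)$ supports $G+g$ at $u$, so $H(u^-)\le\bar W_k$. For every $i<k$,
$$U_t(u,i)\le r_t(i)(G(u)+g)\le(r_t(k)-\kappa)(G(u)+g)<U_t(u,k)-\Delta .$$
By Lemma 1, no value at least $u$ has an admissible bid below $k$. Hence $P_t(k)\le H(u^-)$, which proves the claim.

Thus $\Psi_t\le\Psi_{t-1}+1$, and $\Psi_t\le t$. Consequently $A_t(v)\le(t+K\kappa)(G(v)+g)$. Let $\kappa\downarrow\Delta/g$ and take the infimum over $g$. ∎

## B Shared Bid History

### B.1 Proof of Lemma 5

Write $x(t,v)=A_t(v)/(tG(v))$.

*A bound with a logarithmic loss.* Put $R=A_t(v)/t+2\epsilon$. For $0\le u<v-2\epsilon$, choose $k$ with $u\le b_{k-1}<u+\epsilon$. By (3), $A_t(v)\ge t(v-u-2\epsilon)H(u)$.

Therefore $H(u)\le\min\{1,R/(v-u)\}$ for all $u<v$. Since $R\ge2\epsilon$, integration gives $G(v)\le RL$. In particular,
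$$G(v)\ge200\epsilon L\quad\Longrightarrow\quad x(t,v)\ge\frac1{2L}. \tag{4}$$

*Slightly lower values do not bid higher.* Suppose that $u\le1$ and $A_s(u)>2K^2\Delta$. Let $i$ be an exact maximizer for $u$ at time $s$. Then $b_i<u$, so $i<K$.

Take $j>i$ and $y\le u-\epsilon$, and write $\nu=N_s(j)-N_s(i)$. The difference $U_s(y,i)-U_s(y,j)$ is at least $\epsilon\nu$, by optimality at $u$. Expanding it shows that it is also at least $\epsilon N_s(i)-\nu$. It is therefore at least
$$\frac{\epsilon^2N_s(i)}{1+\epsilon}\ge\frac{\epsilon^2A_s(u)}2>\Delta .$$
Hence
$$P_s(i+1)\ge H(u-\epsilon). \tag{5}$$

*Halving.* Let $t'=\lceil t/2\rceil$, and choose $v'<v$ with $G(v')=G(v)/2$. Assume that $t'\ge K^3\Delta$ and $G(v')\ge200\epsilon L$. By (4), $A_{t'}(v')>2K^2\Delta$. So (5) applies to all $u\in[v',v]$ and $s\in[t',t]$.

Let $a_s(u)$ be $u$ minus an exactly optimal bid for $u$ at time $s$. Then $(\log A_s)'(u)=1/a_s(u)$ for almost every $u$.

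For fixed $u$, there are at least $t/2$ numbers $a_s(u)$ with $t'\le s\le t$. Let $a$ be the $r$-th largest, and let $i$ be the corresponding bid. By (5), $N_t(i+1)\ge rH(u-\epsilon)$. Evaluating the bid $i+1$ gives
$$a\,r\,H(u-\epsilon)\le A_t(v)+\epsilon t .$$
Average the resulting lower bounds on $1/a$ over $r$, and integrate over $u\in[v',v]$. This yields
$$\log\frac{4x(t,v)}{x(t',v')}\ge\log\frac{A_t(v)}{A_{t'}(v')}\ge\frac{t\,(G(v)/2-\epsilon)}{4(A_t(v)+\epsilon t)}.$$
Suppose that $x(t,v)<1/20$. Since $\epsilon\le G(v)/200$, the right side is at least $9/4>\log8$. Thus $x(t',v')<x(t,v)/2$.

If the lemma failed, its hypotheses would let us repeat this halving $\lfloor\log_2L\rfloor$ times. We would reach $x<1/(10L)$ at a point where $G\ge200\epsilon L$. This contradicts (4). ∎

### B.2 Proof of Lemma 6

For $k\ge k_0$, define $z_k$ by $G(z_k)=2G(b_k)$, and put $\ell_k=z_k-b_k$. The Lipschitz property gives $\ell_k\ge\eta$, and convexity gives $\ell_k\le b_k\le1$. Set $J_k=\lfloor K\ell_k/50\rfloor$. Since $K\ell_k\ge200$, we have $J_k\ge4$ and $1/(J_k-1)\le100\epsilon/\ell_k$.

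For $t\ge t_1$ we have $K\Delta\le tG(b_k)/200$. Theorem 3 then gives $A_t(z_k)\le\frac94tG(b_k)$. So, for every $j\ge k$,
$$U_t(w_k,j)\le\frac{w_k-b_k}{z_k-b_k}A_t(z_k)\le\frac9{200}\,tG(b_k).$$
Lemma 5 gives $A_t(w_k)\ge A_t(b_k)\ge\frac{10}{200}tG(b_k)$. The difference between these two bounds exceeds $\Delta$. Hence a bid below $k$ beats every $j\ge k$ by more than $\Delta$ at the value $w_k$. By Lemma 1, the same holds at all lower values.

It remains to bound the sum. Write $\epsilon=(z_{k+1}-z_k)+(\ell_k-\ell_{k+1})$, and put $\rho=G(b_{k+1})/G(b_k)\in[1,2]$. Compare the slopes of $G$ on $[b_k,z_k]$ and $[z_k,z_{k+1}]$ to get
$$\frac{z_{k+1}-z_k}{\ell_k}\le2(\rho-1)\le3\log\rho .$$
Also $(\ell_k-\ell_{k+1})/\ell_k\le\log(\ell_k/\ell_{k+1})$. Both bounds telescope, so $\sum_{k_0\le k<K}\epsilon/\ell_k\le4\log(1/\eta)$. ∎

### B.3 Proof of Lemma 7

Set
$$a=v-b_k,\qquad a_0=J_k\epsilon<a,\qquad\lambda=\frac\epsilon a,\qquad\mu=\frac{\epsilon}{a_0-\epsilon},\qquad\kappa=K\Delta .$$
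Then $q=(1-\lambda)q'$ and $\mu=1/(J_k-1)$. For $j\ge k$, write $h_j=b_j-b_k$ and
$$E_j=\frac{U(v,j)-U(v,k)}a=\Big(1-\frac{h_j}a\Big)N(j)-N(k).$$
Define
$$\omega(h)=\frac{\epsilon(a_0-h)}{h(a_0-\epsilon)}\qquad(0<h<a_0).$$
Put $\omega_k=1$, and $\omega_i=\omega(h_i)$ for $k<i<k+J_k$. These weights are nonincreasing and lie in $[K^{-2},1]$. We use two nonnegative potentials:
$$D=\max_{j\ge k}\{E_j-\kappa(j-k)\},\qquad X=\max_{k\le i<k+J_k}\{\omega_iE_i-\kappa(i-k)\}.$$
All indices are at most $K$.

Fix $t>t_1$, and write $p=P_t(k)$ and $p'=P_t(k+1)$. We shall prove
$$(X_t+\mu D_t)-(X_{t-1}+\mu D_{t-1})\le(1+\mu)(q-p)_+-(1-\lambda)(q'-p')_++\xi . \tag{6}$$
Summing (6) proves the lemma, because $X_{t_1}+\mu D_{t_1}\le2t_1$.

Let $j$ attain $D_t$, so that $E_j\ge0$. For $j<i<k+J_k$ we have $E_i\le E_j+\kappa(i-j)$, and hence $\omega_iE_i\le\omega_jE_j+\kappa(i-j)$. We may therefore choose an index $i\le j$ attaining $X_t$.

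**Claim 1.** *If $j>k$, then $P_t(j)\le\bar p:=\max\{p,q'\}$.*

For $k\le l<j$ we have $U(v,l)\le U(v,j)-a\kappa<U(v,j)-2\Delta$. So no value at least $v$ has an admissible bid in $[k,j)$. If no such value has an admissible bid below $k$ either, then $P_t(j)\le H(v^-)\le q'$.

Otherwise, some $l_0<k$ is admissible for a value at least $v$. Lemma 1 gives
$$U(v,l_0)\ge U(v,j)-\Delta>U(v,l)+\Delta\qquad(k\le l<j).$$
Then no value below $v$ has an admissible bid in $[k,j)$ either. Hence $P_t(j)=p$.

**Claim 2.** *If $i>k$, then $P_t(i)=p'$.*

We show that no bid $l$ with $k<l<i$ is admissible for any value $u$. By Lemma 6, we may assume $u\ge w_k$. Let $e=\omega_iE_i\ge0$, and define
$$\bar N(h)=\frac a{a-h}\Big(N(k)+\frac e{\omega(h)}\Big),\qquad\bar N(0)=N(k).$$
Then $\bar N(h_i)=N(i)$. The maximality of $i$ gives $\omega_lE_l\le e-\kappa$, so $N(l)\le\bar N(h_l)-\kappa/\omega_l$.

By partial fractions,
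$$\bar N(h)=\frac{c_1}{a-h}+\frac{c_2}{a_0-h}\qquad\text{with }c_2\ge0 .$$
Put $s=u-b_k\ge a_0$ and $z=1/(a-h)$. Then
$$(s-h)\bar N(h)=c_1+c_2+c_1(s-a)z+c_2(s-a_0)\frac z{1-(a-a_0)z}.$$
This is convex in $z$ for $h<a_0$. Its maximum over $0\le h\le h_i$ is thus attained at an endpoint. It follows that
$$U(u,l)\le\max\{U(u,k),U(u,i)\}-(a_0-h_l)\kappa/\omega_l .$$
The subtracted term is at least $\kappa(a_0-\epsilon)\ge3\Delta$. This proves the claim.

**The increase of $D$.** If $j=k$, then $D_t-D_{t-1}\le0$. If $j>k$, let $h=\min\{h_j,a_0\}$. Claim 1 gives
$$D_t-D_{t-1}\le\Big(1-\frac ha\Big)\bar p-p\le(q-p)_+-\frac{h-\epsilon}a\,\bar p . \tag{7}$$

**Case 1: $i>k$ or $h_j\ge a_0$.** In either situation $j>k$. We show that
$$X_t-X_{t-1}\le(1-\lambda)p'-p+\lambda p'\,\frac{h-\epsilon}{a_0-\epsilon}. \tag{8}$$
If $i>k$, Claim 2 bounds the increase by
$$\omega_i(p'-p)-\lambda p'\,\frac{a_0-h_i}{a_0-\epsilon}.$$
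This gives (8), since $\omega_i\le1$ and $h_i\le h$. If $i=k$, then $h=a_0$. The right side of (8) is then $p'-p\ge0$, while the left side is nonpositive.

Add $\mu$ times (7) to (8). Since $p'\le\bar p$ by Claim 1, the terms containing $h$ have a nonpositive sum. The left side of (6) is therefore at most
$$(1-\lambda)p'-p+\mu(q-p)_+ .$$
If $p'\le q'$, then $(1-\lambda)p'-p=(q-p)-(1-\lambda)(q'-p')$, and (6) follows. If $p'>q'$, Claim 1 forces $p'=p$, and (6) follows again.

**Case 2: $i=k$ and $h_j<a_0$.** Here $X_t=0$. By the bounds on the increase of $D$, the left side of (6) is at most $\mu(q-p)_+$. It suffices to prove that $p'\ge q'-\xi$.

From $X_t=0$ we get $E_j\le K^3\kappa$. The maximality of $j$ then gives $E_l\le2K^4\Delta$ for all $l>k$. By (3),
$$N_t(k)\ge t(\eta-\epsilon)\ge100K^5\Delta/\sigma .$$
Take a value $y\le1$ with $b_k\le y\le v-\sigma$, and put $s=y-b_k$. Then $1-s/a\ge\sigma/2$. For every $l>k$,
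$$U(y,l)-U(y,k)=sE_l-\Big(1-\frac sa\Big)h_lN(l)\le2K^4\Delta-50K^4\Delta<-\Delta .$$
So $y$ has no admissible bid above $k$. Neither does any value at most $b_k$. Assumption 1 now gives
$$p'\ge H(\max\{b_k,v-\sigma\})\ge H(v)-\xi\ge q'-\xi .$$
This proves (6). ∎

### B.4 Proof of Theorem 4

Since $K\Delta/T\le\eta^2/9$, Theorem 3 gives the upper bound in (1).

**A target distribution.** Set $q_k=0$ for $k<k_0$. If $k_0\le K$, set $v_{k_0-1}=w_{k_0}$ and $q_{k_0}=H(w_{k_0})\ge\eta$. For $k_0\le k<K$, continue as follows.

If $q_k=1$, put $q_{k+1}=1$. Otherwise, choose $v_k>b_{k+1}$ and $q_{k+1}$ with
$$(v_k-b_k)q_k=(v_k-b_{k+1})q_{k+1},\qquad H(v_k^-)\le q_{k+1}\le H(v_k). \tag{9}$$
This is possible because $v\mapsto q_k(v-b_k)/(v-b_{k+1})$ decreases continuously from $\infty$ to $q_k<1$. The sequence $(q_k)$ is nondecreasing.

**Play rarely falls short of the target.** Write $S_k=S_k(q_k)$. Lemma 6 gives $S_{k_0}=0$. It also gives $S_{k+1}=0$ whenever $v_k\le w_k$. If $q_k=1$, then $S_{k+1}\le S_k$. In the remaining case, Lemma 7 applies. So in all cases
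$$\frac{S_{k+1}}{q_{k+1}}\le\Big(1+\frac1{J_k-1}\Big)\frac{S_k}{q_k}+\frac{2t_1+\xi T}\eta .$$
By Lemma 6, $S_k\le K\eta^{-401}(2t_1+\xi T)$. Since $t_1\le2\xi T$, for every $k$ we obtain
$$\frac1T\sum_{t=1}^T\big(q_k-P_t(k)\big)_+\le7K\eta^{-401}\xi=7\eta^4\le\eta . \tag{10}$$

**The target is nearly an equilibrium.** For $p\in(0,1]$, let $k(p)$ be the largest index with $q_k<p$. We claim that
$$p\,b_{k(p)}\le C(p)+2\eta . \tag{11}$$
If $k(p)<k_0$, this follows from $pb_k-C(p)\le G(b_k)<\eta$.

Otherwise, put $d_k=b_kq_k-C(q_k)$ and $y_k=(v_{k-1}-b_k)q_k$. Then $d_{k_0}\le G(b_{k_0})\le\eta+\epsilon$ and $y_{k_0}\ge K^{-2}$. As long as $q_k<1$, we have $v_{k-1}\le1$, and hence $y_k\le1$.

By (9), $v_k\ge v_{k-1}$, and $v_{k-1}$ is a subgradient of $C$ at $q_k$. Therefore
$$d_{k+1}-d_k\le(v_k-v_{k-1})(q_{k+1}-q_k)=\epsilon q_{k+1}\Big(1-\frac{y_k}{y_{k+1}}\Big)\le\epsilon\log\frac{y_{k+1}}{y_k}.$$
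Summing gives $d_k\le\eta+\epsilon+2\epsilon\log K\le2\eta$ whenever $q_k<1$. Since $v_{k-1}>b_k$, the subgradient inequality gives $pb_k-C(p)\le d_k$ for $p\ge q_k$. This proves (11).

**The lower bound in (1).** If $H(v)=0$, there is nothing to prove. Otherwise take $p=H(v)$ and $k=k(p)$. By (11),
$$G(v)=vp-C(p)\le(v-b_k)p+2\eta .$$
If $v<b_k+\epsilon$, then $G(v)\le3\eta$, and we are done. If not, then $k<K$, and (10) gives $N_T(k+1)\ge T(p-\eta)$. Thus
$$A_T(v)/T\ge(v-b_{k+1})(p-\eta)\ge G(v)-4\eta .$$

**Proof of (2).** Let
$$\psi=\int_0^1\min\{1,2\eta/p\}\,dp=2\eta\log\frac e{2\eta}.$$
Let $\underline F$ be the CDF on $[0,1]$ that equals $q_{k+1}$ on $[b_k,b_{k+1})$. Its quantile function is $b_{k(p)}$, so (11) gives $\int(F^*-\underline F)_+\le\psi$. Together with (10), this yields
$$\frac1T\sum_t\int(F^*-F_t)_+\le\psi+\eta .$$

Let $\bar F=T^{-1}\sum_tF_t$, with quantile function $\bar Q$. If $\bar Q(p)=b_k<1$, then $N_T(k+1)\ge Tp$. The upper bound in (1) then gives $(v-b_{k+1})p\le G(v)+\eta$ for all $v\in[0,1]$. By conjugacy, $C(p)\le pb_{k+1}+\eta$.

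Hence $Q^*(p)-\bar Q(p)\le\min\{1,2\eta/p\}$, which also holds when $\bar Q(p)=1$. So $\int(\bar F-F^*)\le\psi$. Using $|x|=x+2(-x)_+$, the left side of (2) is at most $3\psi+2\eta\le8\eta\log(2/\eta)$. ∎

### B.5 Proofs of the Corollaries

**Proof of Corollary 8.** Let $b=b_k$ and $x=N_T(k)/T$. By (1) and $\Delta\le\eta T$, we have $|(v-b)x-G(v)|\le5\eta$. By the upper bound in (1) and conjugacy, $C(x)\le bx+\eta$. The density bound then gives
$$\frac{(x-H(v))^2}{2\Lambda}\le\int_{H(v)}^x\big(H^{-1}(p)-v\big)\,dp=G(v)+C(x)-vx\le6\eta .$$
Since $\Lambda\ge1$,
$$H(v)|b-\beta^*(v)|=|(v-b)H(v)-G(v)|\le5\eta+\sqrt{12\Lambda\eta}\le9\sqrt{\Lambda\eta}.\qquad∎$$

**Proof of Corollary 9.** Put $r=\sqrt{T\log(2K/\alpha)}$. The maximal Azuma–Hoeffding inequality and a union bound give $\max_{t\le T,k}|\hat N_t(k)-N_t(k)|\le r$ with probability at least $1-\alpha$.

Work on this event. Except with conditional probability $n\gamma_t$, every bid in round $t$ is at most its bidder's value and is $(t\gamma_t+2r+2)$-optimal for it. By Lemma 1, the highest competing bid is then admissible for the highest competing value, with twice that tolerance.

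Lemma 2 provides a $\Delta$-path, to which Theorem 4 applies. Returning to the original distributions adds at most $\Pi/T\le\Delta/T\le\eta$ to each error. ∎

## C Private Histories and Unknown Values

**Proof of Theorem 10.** Let every bidder compute an index $u_i$ and a bid in every round, whether or not she participates. Put $y_i=(v_i-\theta Z_i)_+$. Generate the participants as a uniform set $I$ of $n-1$ bidders, together with one further uniform bidder. Let $Y_t$ and $M_t$ be the largest $y_i$ and the largest bid in $I$.

*Private records are close to the common one.* Let $R_t^i(k)$ count the auctions of bidder $i$, up to time $t$, whose highest competing bid was below $b_k$. She participates with probability $n/m$. Her competitors are then distributed as $I$ conditioned on $i\notin I$. This law is within $n/m\le\delta$ of that of $I$ in total variation.

Thus $(m/n)R_t^i(k)-N_t(k)$ is a martingale plus a term bounded by $\delta T$. The increments of the martingale and their conditional variances are bounded by $m/n$. The inequality of Freedman (1975) gives
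$$\max_{i,k,\,t\le T}\big|(m/n)R^i_{t-1}(k)-N_t(k)\big|\le2\delta T+1\le3\delta T, \tag{12}$$
except with probability $2m(K+1)\exp(-\delta^2nT/(3m))\le\delta/3$. Under (12), the bid of every bidder $i$ is $6\delta T$-optimal for $u_i$.

*Indices are optimistic.* Apply Hoeffding's inequality with a union bound over the number of wins. Except with probability
$$2m\sum_{t>\delta T}t^{1-\gamma}\le\frac{4m}{\delta T}\le\frac\delta3,$$
we have, for all $i$ and all $t>\delta T$,
$$0\le u_i-y_i\le\sqrt{2\gamma\log t/W_i}. \tag{13}$$
Call a bidder *informed* once she has $W^*=\lceil2\gamma\delta^{-2}\log T\rceil$ wins. For such a bidder, $u_i\le y_i+\delta$. Her bid is then $7\delta T$-optimal for $y_i$ and is less than $y_i+\epsilon$.

Suppose that $t>\delta T$ and that the top bidder in $I$ is informed. The bidder attaining $Y_t$ has an index at least $Y_t$ and bids at most $M_t$. By Lemma 1, $M_t$ is admissible for $Y_t$ with tolerance $14\delta T$.

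*Uninformed bidders are rarely on top.* Given the past, let $\pi_t$ be the probability that the top bidder in $I$ is uninformed. Let $\rho_t$ be the probability that the winner of the auction is uninformed.

Rank the pool from the bottom by bid, and then by priority. The top bidder in $I$ has rank at most $2\delta m$ with probability at most $2\delta$. If her rank is larger, the remaining participant ranks below her with probability at least $\delta$, since $n\le\delta m$. Therefore
$$\rho_t\ge\delta(\pi_t-2\delta).$$

Uninformed bidders win at most $mW^*$ times in total, so $\mathbb E\sum_t\rho_t\le mW^*$. By Markov's inequality, except with probability $\delta/3$,
$$\sum_{t\le T}\pi_t\le2\delta T+3mW^*/\delta^2\le3\delta T .$$

*Conclusion.* With probability at least $1-\delta$, all three bounds hold. Treat the first $\lfloor\delta T\rfloor$ rounds as failures. Admissibility with tolerance $14\delta T$ then fails with total probability $\Pi\le4\delta T$.

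Lemma 2 gives a $\Delta$-path with $\Delta=22\delta T=\sigma\xi T/K^6$. Theorem 4 applies to it, and returning to the actual distributions adds at most $4\delta\le\eta$ to each error. ∎
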